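# Tuning-Free Proximal Average Approximation for Composite Convex Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting methods minimize a sum of $M$-Lipschitz convex terms with the optimal error $\mathcal O(MR/k)$, provided a parameter is tuned to the distance $R$ to a solution or to the target accuracy. We show that neither quantity has to be known. Suppose only that $R\in[r_0,\rho r_0]$. We give a proximal average method whose error is $\mathcal O(MR/k)$ for every $k\gtrsim(\log\log\rho)^2$, with an absolute constant and no logarithmic factor. A smooth term adds an error of order $k^{-2}$. Without a smooth term, a fixed-horizon variant attains $(1+o(1))MR/k$, asymptotically within a factor two of the best deterministic method that is told $R$. In that case we also adapt to $M$ and to unknown growth conditions. An initial delay of order $\log\log\rho$ is unavoidable.

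## Introduction

We study the problem

$$\min_{x\in\mathbb X}\ F(x)=f(x)+\sum_{i=1}^N\alpha_i g_i(x) \tag{1}$$

on a Euclidean space $\mathbb X$. The weights $\alpha_i$ are positive and sum to one. The function $f$ is convex with an $L$-Lipschitz gradient, where $L>0$ unless $f=0$. Each $g_i$ is convex and $M_i$-Lipschitz, and $M=(\sum_i\alpha_iM_i^2)^{1/2}>0$. The starting point is the origin, $F^*$ is the optimal value, and $R$ bounds the norm of a solution.

Overlapping group Lasso and graph-guided fused Lasso have this form, with an easy proximal mapping for each $g_i$. We count work in *rounds*. A round evaluates one gradient and one value of $f$. For each $i$ it also evaluates one point $y_i=\mathrm{Prox}^{\gamma_i}_{g_i}(z_i)$ and the value $g_i(y_i)$. These $N$ queries are chosen together, and $\gamma_i=0$ returns a value and a subgradient at $z_i$.

The PA-APG method of Yu (2013) replaces the nonsmooth sum by its proximal average with a parameter $\gamma\le1/L$. Its error after $k$ rounds is $\mathcal O(R^2/(\gamma k^2)+\gamma M^2)$. The best $\gamma$ gives $\mathcal O(MR/k+LR^2/k^2)$, and the leading term is optimal (Arjevani and Shamir 2015; Woodworth and Srebro 2016). To choose $\gamma$, one needs either the target accuracy or both $R$ and $k$.

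Shen et al. (2017) remove the target accuracy by letting $\gamma$ decrease like $\gamma_1/k$, following work on variable smoothing (Boţ and Hendrich 2015; Tran-Dinh 2015). Their bound has order $(R^2/\gamma_1+\gamma_1M^2)/k$, which is optimal only when $\gamma_1\asymp R/M$. If $R$ is known only up to a factor $\rho$, this guarantee can lose a factor $\sqrt\rho$. The same balance appears in smoothing (Nesterov 2005) and in primal-dual methods (Chambolle and Pock 2011). In practice it is adjusted by rules such as those of He, Yang, and Wang (2000) and Applegate et al. (2021).

Trying a geometric grid of parameters loses a factor $\log\rho$. In related problems, bisection lowers the overhead to a factor $\log\log\rho$ in the number of calls (Richtárik 2011; Carmon and Hinder 2022). Other parameter-free methods (Defazio and Mishchenko 2023; Jiang, Tang, and Zhang 2026; Wu et al. 2026) access the nonsmooth sum through subgradients, where the best rate is $k^{-1/2}$. With stochastic gradients, an unbounded loss is necessary (Carmon and Hinder 2024). To our knowledge, no splitting method was known to attain $\mathcal O(MR/k)$ uniformly over instances with a constant independent of $\rho$.

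We construct such a method. Fix $r_0>0$ and $\rho\ge1$, and put $\kappa=1+\ln(1+\ln\rho)$.

- One run attains error $\mathcal O(MR/k+\kappa^2LR^2/k^2)$ for all $R\in[r_0,\rho r_0]$ and all $k\gtrsim\kappa^2$ (Theorem 1).
- For $f=0$ and a given $k$, the error can be made $(1+o(1))MR/k$ (Theorem 2). Even with $R$ known, no deterministic method beats $MR/(2k+2)$ in the worst case (Theorem 3).
- For $f=0$, neither $M$ nor the growth of $F$ needs to be known (Corollaries 1 and 2).
- A delay of order $\kappa$ is necessary, already in the plane (Theorem 3).

The method tests many guesses about the solution at once. It combines them into a single query, chosen so that every possible answer makes progress against the guesses on average. The number of guesses then affects only a lower-order term.

Several ingredients are classical. We use projections onto level cuts (Agmon 1954; Lemaréchal, Nemirovskii, and Nesterov 1995), cuts obtained from proximal steps (Eckstein and Svaiter 2009), and multiplicative weights (Littlestone and Warmuth 1994). The weighted median comes from searching with lies (Rivest et al. 1980). Our averaging across scales resembles that of MetaGrad (van Erven and Koolen 2016). The new step is Lemma 3, which lets one query serve guesses of arbitrarily different scales.

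The next section derives the cuts. We then state the method, analyze it, and prove the lower bounds.

Throughout, $\mathrm{Prox}^\gamma_g(z)=\arg\min_y\{g(y)+\|y-z\|^2/(2\gamma)\}$ and $t_+=\max(t,0)$. The letter $C$ denotes absolute constants. The space $\mathbb X^N$ has the inner product $\langle y,y'\rangle=\sum_i\alpha_i\langle y_i,y_i'\rangle$. We write

$$\bar y=\sum_i\alpha_iy_i,\qquad y^\circ=(\bar y-y_i)_{i=1}^N,\qquad \mathbb U=\{u\in\mathbb X^N:\bar u=0\}.$$

## Tilted Proximal Average and Its Two Cuts

For $y\in\mathbb X^N$ and $u\in\mathbb U$, define

$$\mathcal L(y,u)=f(\bar y)+\sum_i\alpha_ig_i(y_i)+\langle u,y^\circ\rangle .$$

This function is convex in $y$ and affine in $u$. Since $y^\circ\in\mathbb U$, the Lipschitz property and the Cauchy–Schwarz inequality give

$$F(\bar y)\le f(\bar y)+\sum_i\alpha_ig_i(y_i)+M\|y^\circ\|=\max_{u\in\mathbb U,\ \|u\|\le M}\mathcal L(y,u). \tag{2}$$

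**Definition 1.** Let $\Lambda:(0,\infty)\to(0,\infty)$ be such that $\Lambda(s)/s$ is nondecreasing. A *probe of width* $\Lambda$ takes $x\in\mathbb X$, $u\in\mathbb U$ and $s>0$. It returns an affine function $c\le F$ and a point $y\in\mathbb X^N$ with

$$c(x)-\mathcal L(y,u)\ \ge\ \frac{s^2\|\nabla c\|^2+M^2\|y^\circ\|^2}{\Lambda(s)}. \tag{3}$$

We call $c$ the primal cut and $\mathcal L(y,\cdot)$ the dual cut.

**Lemma 1.** *If $f=0$, one round gives a probe of width $\Lambda(s)=Ms$.*

*Proof.* Let $\gamma=s/M$ and $y_i=\mathrm{Prox}^\gamma_{g_i}(x+\gamma u_i)$. Then $v_i=u_i+(x-y_i)/\gamma$ lies in $\partial g_i(y_i)$. Hence

$$c(z)=\sum_i\alpha_i\big[g_i(y_i)+\langle v_i,z-y_i\rangle\big]$$

satisfies $c\le F$ and $\nabla c=(x-\bar y)/\gamma$. Since $\bar u=0$,

$$c(x)-\mathcal L(y,u)=\frac1\gamma\sum_i\alpha_i\|x-y_i\|^2=\gamma\|\nabla c\|^2+\frac{\|y^\circ\|^2}{\gamma}.$$

This is (3). ∎

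The next lemma is the usual analysis of an accelerated method, with both cuts retained.

**Lemma 2.** *For every integer $m\ge1$, $m$ rounds give a probe of width*

$$\Lambda_m(s)=\max\{4Ms/m,\ 8Ls^2/m^2\}.$$

*Proof.* Put $\gamma=\min\{1/L,\,2s/(mM)\}$, $\beta_t=\gamma t/2$ and $A_t=\gamma t(t+1)/4$. Then $A_t=A_{t-1}+\beta_t$ and $\beta_t^2\le\gamma A_t$. Start from $z^0=x$ and $y^0=(x,\dots,x)$. For $t=1,\dots,m$, compute

$$p^t=\frac{A_{t-1}\bar y^{t-1}+\beta_tz^{t-1}}{A_t},\qquad y_i^t=\mathrm{Prox}^\gamma_{g_i}\big(p^t-\gamma\nabla f(p^t)+\gamma u_i\big),$$

$$v^t=(p^t-\bar y^t)/\gamma,\qquad z^t=z^{t-1}-\beta_tv^t.$$

Define

$$\Phi(y)=\mathcal L(y,u)+\frac{\|y^\circ\|^2}{2\gamma},\qquad c_t(z)=\Phi(y^t)+\langle v^t,z-p^t\rangle+\frac\gamma2\|v^t\|^2.$$

The function $\Phi(y)-f(\bar y)$ is convex. By the proximal optimality conditions, it has a subgradient at $y^t$ whose $N$ components all equal $v^t-\nabla f(p^t)$. Convexity and smoothness of $f$ give

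$$f(\bar y)\ge f(\bar y^t)+\langle\nabla f(p^t),\bar y-\bar y^t\rangle-\tfrac12L\gamma^2\|v^t\|^2.$$

Adding the subgradient inequality and using $L\gamma\le1$, we obtain

$$\Phi(y)\ge c_t(\bar y)\qquad\text{for all }y\in\mathbb X^N. \tag{4}$$

Taking $y=(z,\dots,z)$ shows that $c_t\le F$. Taking $y=y^{t-1}$ gives

$$A_{t-1}\Phi(y^{t-1})+\beta_tc_t(z^{t-1})\ \ge\ A_tc_t(p^t)\ \ge\ A_t\Phi(y^t)+\tfrac12\beta_t^2\|v^t\|^2.$$

Also,

$$\tfrac12\|z^t-x\|^2-\tfrac12\|z^{t-1}-x\|^2=\beta_t\big(c_t(x)-c_t(z^{t-1})\big)+\tfrac12\beta_t^2\|v^t\|^2.$$

Combining these relations and summing over $t$ yields

$$\sum_{t=1}^m\beta_tc_t(x)\ge A_m\Phi(y^m)+\tfrac12\|z^m-x\|^2.$$

Return $y=y^m$ and $c=A_m^{-1}\sum_t\beta_tc_t$. Since $\nabla c=(x-z^m)/A_m$,

$$c(x)-\mathcal L(y,u)\ge\frac{A_m}2\|\nabla c\|^2+\frac{\|y^\circ\|^2}{2\gamma}.$$

Finally, $2s^2/A_m\le 8s^2/(\gamma m^2)=\Lambda_m(s)$ and $2\gamma M^2\le\Lambda_m(s)$, which proves (3). ∎

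**Remark 1.** The minimum of $\Phi(y)$ subject to $\bar y=z$ is $f(z)$ plus the proximal average (Bauschke et al. 2008) of the tilted functions $g_i-\langle u_i,\cdot\rangle$. Thus the probe is PA-APG applied to these functions. In the dual formula of Shen et al. (2017), tilting moves the center of the quadratic penalty from $0$ to $u$.

## Tuning-Free Proximal Average Method

Fix a probe of width $\Lambda$, a number $\theta\in(0,1/4]$, a number $q$ of probes, and a reference value $U_0$. Set

$$\delta=\frac{2}{(1-\theta)\sqrt q},\qquad \epsilon=\frac{\delta^2}{4(1-2\theta)},\qquad \eta=\frac{\theta^2}{12\delta},\qquad \phi(r)=\epsilon\theta\,\Lambda(r/\theta).$$

Note that $1/q\le\epsilon\le4/q$. The function $\phi(r)$ is the accuracy sought at radius $r$.

A *guess* is a pair $h=(r_h,\ell_h)$ consisting of a radius and a level. We use the grids

$$\mathcal R=\{r_0(1+\theta)^j:\ 0\le j\le\lceil\log_{1+\theta}\rho\rceil\},$$

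$$\mathcal H=\{(r,\ U_0-i\theta\phi(r)):\ r\in\mathcal R,\ 0\le i\le q/\theta\},$$

where $i$ and $j$ are integers. Thus

$$|\mathcal H|\le4q(1+\ln\rho)/\theta^2. \tag{5}$$

Informally, $h$ asserts that the method will not get below $\ell_h$, although some point of norm at most $r_h$ has value at most $\ell_h-\phi(r_h)$. The goal is to refute every guess. We require

$$\ln|\mathcal H|\le\theta^3\sqrt q/12. \tag{6}$$

Since $|\mathcal H|\ge5$, this implies $\delta\le1$ and $2\epsilon\le\theta$.

Progress is measured by the following function on $[0,\infty]$:

$$\psi(a)=\begin{cases}a^2,&a\le\delta,\\ 2\delta\min\{a,3/\theta\}-\delta^2,&a\ge\delta.\end{cases}$$

It is nondecreasing, it is convex on $[0,3/\theta]$, and $\psi(a)\le\min\{a^2,6\delta/\theta\}$.

**Algorithm 1 (Search)**

Set $x_h=0$, $u_h=0$ and $\omega_h=1$ for all $h\in\mathcal H$. Repeat steps 1–5 a total of $q$ times.

1. Let $\pi$ be the distribution proportional to $\omega$. Split it at a median level $\ell$ as $\pi=(\pi^-+\pi^+)/2$, dividing one atom if necessary. Here $\pi^\pm$ are distributions, with $\ell_h\le\ell$ on the support of $\pi^-$ and $\ell_h\ge\ell$ on that of $\pi^+$. Denote their expectations by $\mathbb E^\pm$.
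2. Choose $r$ with $\pi^-(r_h\le r)\ge\theta$ and $\pi^-(r_h\ge r)\ge1-\theta$. Put $s_h=\max\{r_h,r\}$ and
$$s=\frac1{\mathbb E^-[1/s_h]},\qquad x=\mathbb E^-\Big[\frac s{s_h}x_h\Big],\qquad u=\mathbb E^+[u_h].$$
3. Call the probe at $(x,u,s)$ to obtain $(c,y)$.
4. For each $h$, form the sets
$$P_h=\{z\in\mathbb X:c(z)\le\ell_h-\phi(r_h)\},\qquad D_h=\{w\in\mathbb U:\mathcal L(y,w)\ge\ell_h\}.$$
Let $a_h=\mathrm{dist}(x_h,P_h)/r_h$ and $b_h=\mathrm{dist}(u_h,D_h)/M$, where the distance to the empty set is $\infty$. Multiply $\omega_h$ by $1-\eta(\psi(a_h)+\psi(b_h))$.
5. Project each $x_h$ onto $P_h$ and then onto the ball $\{\|z\|\le r_h\}$. Project each $u_h$ onto $D_h$ and then onto the ball $\{\|w\|\le M\}$. Skip projections onto empty sets.

Let $y^1,\dots,y^q$ be the points returned by the probes. Compute

$$U=\min_{\lambda\ge0,\ \sum_t\lambda_t=1}\ \ \max_{u\in\mathbb U,\ \|u\|\le M}\ \sum_{t=1}^q\lambda_t\mathcal L(y^t,u). \tag{7}$$

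Return $U$ and $\hat x=\sum_t\lambda_t\bar y^t$ for a minimizing $\lambda$.

By (2) and convexity, $F(\hat x)\le U$.

**Algorithm 2 (Tuning-free PA-APG)**

Take $\theta=1/4$, and let $q$ be the least positive integer satisfying (6). Start with the incumbent

$$\tilde x=\arg\min_x\Big\{\langle\nabla f(0),x\rangle+M\|x\|+\frac L2\|x\|^2\Big\},\qquad U_0=F(\tilde x).$$

For $m=1,2,4,\dots$, run Algorithm 1 with the $m$-round probe of Lemma 2. We call each such run an *epoch*. If $U<U_0$, replace $(\tilde x,U_0)$ by $(\hat x,U)$.

**Remark 2.** (1) By (5), Algorithm 2 has $q=\mathcal O(\kappa^2)$.

(2) Problem (7) is a second-order cone program in $q$ variables and needs no oracle calls. The first $k$ rounds contain only $\mathcal O(q\log k)$ probes. Apart from the bookkeeping between probes, the method performs ordinary PA-APG steps.

## Iteration Complexity Analysis

The central lemma says that every probe makes progress, however the weight is spread over radii and levels.

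**Lemma 3.** *Under (6), every iteration of Algorithm 1 satisfies*

$$\sum_h\pi_h\big(\psi(a_h)+\psi(b_h)\big)\ge\delta^2/2.$$

*Proof.* The choice of $r$ gives $1/s\ge\theta/r$. Moreover $\|x_h\|\le r_h\le s_h$. Therefore

$$s\le r/\theta,\qquad s/s_h\le1/\theta,\qquad \mathbb E^-[s/s_h]=1,\qquad\|x\|\le s. \tag{8}$$

Write $\Lambda=\Lambda(s)$, and put

$$V=\max\{s\|\nabla c\|,\epsilon\Lambda\},\qquad W=\max\{M\|y^\circ\|,\epsilon\Lambda\}.$$

Define the signed margins

$$X_h=\frac1V\Big[\frac s{s_h}\big(c(x_h)-\ell\big)+\epsilon\Lambda\,\mathbf 1_{\{r_h\ge r\}}\Big],\qquad Y_h=\frac{\ell-\mathcal L(y,u_h)}W,$$

and their means $\xi=\mathbb E^-X_h$ and $\zeta=\mathbb E^+Y_h$.

*Step 1: the margins bound the distances from below.* If $r_h\ge r$, then $s_h=r_h$ and $r_h/\theta\ge s$. The monotonicity in Definition 1 gives

$$\frac s{s_h}\phi(r_h)=\epsilon s\,\frac{\Lambda(r_h/\theta)}{r_h/\theta}\ge\epsilon\Lambda.$$

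So for $h$ in the support of $\pi^-$ with $a_h<\infty$,

$$VX_h\le\frac s{s_h}\big(c(x_h)-\ell_h+\phi(r_h)\big)\le\frac s{s_h}r_h\|\nabla c\|\,a_h\le Va_h.$$

For $h$ in the support of $\pi^+$ with $b_h<\infty$,

$$WY_h\le\ell_h-\mathcal L(y,u_h)\le M\|y^\circ\|\,b_h\le Wb_h.$$

Thus $a_h\ge X_h$ and $b_h\ge Y_h$ on the respective supports. This is trivial when a distance is infinite.

*Step 2: the means cannot both be small.* Both cuts are affine, so

$$V\xi\ge c(x)-\ell+(1-\theta)\epsilon\Lambda,\qquad W\zeta=\ell-\mathcal L(y,u). \tag{9}$$

Add these relations and apply (3). Using $2\epsilon\le\theta$, we get

$$V\xi+W\zeta\ \ge\ \frac{V^2+W^2}\Lambda+(1-\theta-2\epsilon)\epsilon\Lambda\ \ge\ \frac{V^2+W^2}\Lambda+\frac{\delta^2\Lambda}4\ \ge\ \delta\sqrt{V^2+W^2}.$$

By Cauchy–Schwarz, $\xi_+^2+\zeta_+^2\ge\delta^2$.

*Step 3: the margins are bounded above.* By (8) and (9),

$$c(x_h)-\ell\le V\xi_++(s+s_h)\|\nabla c\|.$$

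It follows that

$$X_h\le\frac{\xi_++1}\theta+2\le\frac{\xi_++2}\theta.$$

Since $\|u_h-u\|\le2M$, we also have $Y_h\le\zeta_++2$.

*Step 4: averaging.* Let $\tau=\delta/(\xi_+^2+\zeta_+^2)^{1/2}\le1$. Then $\tau\xi_+$ and $\tau\zeta_+$ are at most $\delta\le1$. By Step 3, $\tau(X_h)_+$ and $\tau(Y_h)_+$ lie in $[0,3/\theta]$, where $\psi$ is convex. Step 1 and Jensen's inequality give

$$\mathbb E^-\psi(a_h)\ge\mathbb E^-\psi\big(\tau(X_h)_+\big)\ge\psi(\tau\xi_+)=\tau^2\xi_+^2.$$

In the same way, $\mathbb E^+\psi(b_h)\ge\tau^2\zeta_+^2$. These two bounds sum to $\delta^2$, and $\pi=(\pi^-+\pi^+)/2$. ∎

**Lemma 4.** *Assume (6). Let $r\in\mathcal R$, and let $x^*$ be any point with $\|x^*\|\le r$ and*

$$U_0\le F(x^*)+\phi(r)/\epsilon. \tag{10}$$

*Then Algorithm 1 satisfies $\min\{U,U_0\}<F(x^*)+(1+\theta)\phi(r)$.*

*Proof.* Suppose not. Then the interval $[F(x^*)+\phi(r),\ \min\{U,U_0\}]$ has length at least $\theta\phi(r)$. By (10), it lies in $[U_0-q\phi(r),U_0]$. Hence it contains the level $\ell_h$ of some guess $h$ with $r_h=r$.

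Every primal cut satisfies $c(x^*)\le F(x^*)\le\ell_h-\phi(r)$. So $x^*\in P_h$ in every iteration.

The minimax theorem applied to (7) gives $u^*\in\mathbb U$ with $\|u^*\|\le M$ and $\mathcal L(y^t,u^*)\ge U\ge\ell_h$ for all $t$. So $u^*\in D_h$ in every iteration.

Consequently, step 5 decreases $\|x_h-x^*\|^2/r^2$ by at least $a_h^2$, and $\|u_h-u^*\|^2/M^2$ by at least $b_h^2$. Both quantities are initially at most one. The sum of $\psi(a_h)+\psi(b_h)$ over all iterations is therefore at most $2$.

Each weight factor has the form $1-t$ with $0\le t\le12\eta\delta/\theta=\theta$. In this range $\ln(1-t)\ge-t/(1-\theta)$. Thus the final weight of $h$ is at least $\exp(-2\eta/(1-\theta))$.

By Lemma 3, the final total weight is at most

$$|\mathcal H|\exp(-q\eta\delta^2/2)=|\mathcal H|\exp\big(-2\eta/(1-\theta)^2\big).$$

Comparing the two bounds gives

$$\ln|\mathcal H|\ge\frac{2\eta\theta}{(1-\theta)^2}=\frac{\theta^3\sqrt q}{12(1-\theta)},$$

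which contradicts (6). ∎

We can now prove the main result. The comparison point need not be a minimizer.

**Theorem 1.** *Let $x_k$ be the incumbent of Algorithm 2 after $k$ rounds, and let $q=\mathcal O(\kappa^2)$ be its number of probes per epoch. For every $k>q$, every $R\in[r_0,\rho r_0]$ and every $\|x^*\|\le R$,*

$$F(x_k)-F(x^*)\le\max\Big\{\frac{90MR}k,\ \frac{3600\,qLR^2}{k^2}\Big\}.$$

*Proof.* Here $\epsilon=32/(9q)\le1/8$, and the epoch with parameter $m$ uses

$$\phi_m(r)=\epsilon\max\{4Mr/m,\ 32Lr^2/m^2\}.$$

Choose $r\in\mathcal R$ with $R\le r\le5R/4$. The nonsmooth sum is $M$-Lipschitz, so the initial incumbent satisfies

$$F(\tilde x)\le F(0)+\langle\nabla f(0),x^*\rangle+Mr+\tfrac12Lr^2\le F(x^*)+2Mr+\tfrac12Lr^2.$$

This gives (10) for $m=1$.

If (10) holds at the start of epoch $m$, Lemma 4 shows that at its end

$$F(\tilde x)\le U_0\le F(x^*)+\tfrac54\phi_m(r).$$

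Since $\frac54\phi_m\le5\phi_{2m}\le\phi_{2m}/\epsilon$, condition (10) holds again for the next epoch.

Initialization needs $\nabla f(0)$ and $F(\tilde x)$, which take one round. If $m$ is the last epoch completed by round $k$, then $k<1+q(4m-1)$, so $qm\ge k/4$. The error is therefore at most

$$\frac54\,\phi_m\Big(\frac{5R}4\Big)\le\frac{40}9\max\Big\{\frac{20MR}k,\ \frac{800\,qLR^2}{k^2}\Big\}.\qquad∎$$

For $k\ge40qLR/M$, the bound is $90MR/k$, whatever the value of $\rho$. When $f=0$, taking $\theta$ small brings the constant close to the best possible.

**Theorem 2.** *Let $f=0$ and $k\ge C\kappa^2$. There is a $k$-round method, given $M$, $r_0$, $\rho$ and $k$, whose output $x_k$ satisfies*

$$F(x_k)-F(x^*)\le\left(1+C\Big(\frac{\kappa+\ln k}{\sqrt k}\Big)^{1/3}\right)\frac{MR}k$$

*for every $R\in[r_0,\rho r_0]$ and every $\|x^*\|\le R$.*

*Proof.* Use one round to obtain $U_0=F(0)$. Run Algorithm 1 with the probe of Lemma 1 and

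$$q=k-1,\qquad\theta=\big(24(\kappa+\ln q)/\sqrt q\big)^{1/3}.$$

For $C$ large enough, $\theta\le1/4$. Since $\theta\ge q^{-1/6}$, inequality (5) gives $\ln|\mathcal H|\le2(\kappa+\ln q)$, which is (6).

Here $\phi(r)=\epsilon Mr$, so (10) follows from the Lipschitz property. Output $\hat x$ if $U<U_0$, and the origin otherwise. Apply Lemma 4 with $R\le r\le(1+\theta)R$. The error is at most

$$(1+\theta)^2\epsilon MR=\frac{(1+\theta)^2}{(1-\theta)^2(1-2\theta)}\cdot\frac{MR}q.\qquad∎$$

We next remove the knowledge of $M$.

**Corollary 1.** *Let $f=0$, and let $q$ be as in Theorem 1. There is a method, given only $r_0$ and $\rho$, with $F(x_k)\le F(0)$ and*

$$F(x_k)-F(x^*)\le CMR/k$$

*for all $k\ge Cq\ln q$, all $R\in[r_0,\rho r_0]$ and all $\|x^*\|\le R$.*

*Proof.* Lemmas 2–4 remain true with any positive number $\hat M$ in place of $M$. Only the conclusion $F(\hat x)\le U$ needs $\hat M\ge M$, and one round checks it.

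Take $\theta=1/4$. We maintain an incumbent with value $U_0$ and numbers $\sigma\le\hat M\le2M$ such that

$$U_0\le F(x)+\sigma r\qquad\text{whenever } r\in\mathcal R,\ \|x\|\le r.$$

Start at the origin, with $\sigma=\hat M$ equal to the norm of a subgradient of $F$ there. If this norm is zero, stop.

In each epoch, run Algorithm 1 with $\hat M$ and the probe of Lemma 2, taking $m=\lceil10\epsilon\hat M/\sigma\rceil$. Then $\phi(r)=4\epsilon\hat Mr/m\le2\sigma r/5$. Either $m=1$ or $m\le20\epsilon\hat M/\sigma$. In both cases $4\hat M/m\ge\sigma$, so (10) holds. Now evaluate $F(\hat x)$.

- If $F(\hat x)\le U$, keep the better of $\hat x$ and the incumbent. Lemma 4 allows us to halve $\sigma$.
- Otherwise $\hat M<M$, and we double $\hat M$.

After $n$ epochs, $\hat M/\sigma=2^n$, and hence $\sigma\le2^{1-n}M$. The next epoch costs at most $q+1+36\cdot2^n$ rounds. So if exactly $n$ epochs are complete at round $k$, then

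$$k\le1+(n+1)(q+1)+72\cdot2^n.$$

For $k\ge Cq\ln q$ this forces $2^n\ge k/144$. Taking $r\le5R/4$ finishes the proof. ∎

Under a growth condition, restarting gives faster rates. General restart schemes that search for the growth parameters pay logarithmic factors (Roulet and d'Aspremont 2020; Renegar and Grimmer 2022). Here no such search is needed.

**Corollary 2.** *Let $f=0$, and let the solution set $X^*$ be nonempty. Suppose that*

$$F(x)-F^*\ge\mu\,\mathrm{dist}(x,X^*)^p\quad\text{whenever }F(x)\le F(0),$$

*where $\mu>0$ and $p>1$. Put $p'=p/(p-1)$ and $D=(M/\mu)^{1/(p-1)}$, and assume $D\le\rho r_0$. One method, given only $r_0$ and $\rho$, satisfies*

$$F(x_k)-F^*\le C_pM\big(Dk^{-p'}+r_0/k\big)\qquad\text{for all }k\ge C_pq^2,$$

*where $C_p$ depends only on $p$.*

*Proof.* Let $k_0=\mathcal O(q\ln q)$ be the threshold in Corollary 1. For $j=0,1,\dots$, run that method for $k_j=2^jk_0$ rounds, moving the origin to the previous output each time. Let $MDe_j$ be the error before run $j$.

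Growth and the Lipschitz property give $e_0\le1$. The sequence $e_j$ is nonincreasing. Run $j$ starts within distance $De_j^{1/p}$ of $X^*$, so

$$e_{j+1}\le C\max\{e_j^{1/p},\ r_0/D\}/k_j.$$

Once the second entry attains the maximum, it continues to do so, and the claim follows.

Until then, $z_j=k_j^{p'}e_j$ satisfies $z_{j+1}\le C2^{p'}z_j^{1/p}$. By induction,

$$z_j\le(C2^{p'})^{p'}k_0^{p'/p^j}.$$

This is bounded in terms of $p$ once $p^j\ge\ln k_0$. If $j$ runs are complete at round $k$, then $k_j\ge k/2$. The condition on $j$ therefore holds for $k\ge C_pq^2$. ∎

The term $r_0/k$ is cheap to make negligible, because $q$ depends only doubly logarithmically on $1/r_0$ when $\rho r_0$ is fixed.

## Lower Bounds

We allow any deterministic method that uses $k$ rounds and outputs any point $\hat x$. Part (a) below is the chain argument of Arjevani and Shamir (2015) and Woodworth and Srebro (2016), arranged to keep track of the constant. Part (b) shows that the delay in our theorems cannot be independent of $\rho$.

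**Theorem 3.** *Let $k\ge1$, $f=0$, $N=2$ and $\alpha_1=\alpha_2=1/2$. For every such method, each of the following holds for some pair of convex $M$-Lipschitz functions.*

*(a) For any $R>0$, known to the method, and dimension at least $3k+2$: there is a minimizer of norm $R$, and $F(\hat x)-F^*\ge MR/(2k+2)$.*

*(b) For $\ln\rho\ge20k2^k$ and dimension two: there is a minimizer of norm at most some $R\in[r_0,\rho r_0]$, and $F(\hat x)-F^*\ge MR/96$.*

*Proof.* Scale so that $M=1$. Both parts use the following observation. Suppose we take the maximum of a convex function and an affine piece that does not exceed it at a previously returned point. Then the value there is unchanged, and every old subgradient there is still a subgradient. So the earlier answer remains valid.

(a) Let $n=k+1$. For orthonormal vectors $e_1,\dots,e_n$, to be chosen, put $v_t=n^{-1/2}\sum_{j\le t}(-1)^je_j$ for $0\le t\le n$. Define

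$$g_1(x)=\max\Big\{-\frac Rn,\ \max_{t\text{ odd}}\langle v_t,x\rangle\Big\},\qquad g_2(x)=\max_{t\text{ even}}\langle-v_t,x\rangle.$$

In round $t$, proceed as follows.

1. Answer the query to the function containing piece $t-1$, omitting later pieces.
2. Choose $e_t$ orthogonal to the earlier $e_j$ and to all points returned so far.
3. Answer the other query, omitting pieces after $t$.

At the end, choose $e_n$ in the same way and also orthogonal to $\hat x$.

At each returned point, every omitted piece equals the last included piece of that function. So all answers are valid. Since $\langle v_k,\hat x\rangle=\langle v_n,\hat x\rangle$, we have $F(\hat x)\ge0$. The point $Rn^{-1/2}\sum_je_j$ minimizes both functions and gives $F^*=-R/(2n)$.

(b) Reveal $g_2(x)=|x_2|/2-x_1/4$ to the method. The function $g_1$ will be the maximum of $0$ and pieces $\langle v,x\rangle-d$. All slopes $v$ lie in the closed disc $B_0$ with center $(1/2,0)$ and radius $1/16$.

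We maintain a disc $B\subseteq B_0$ and an interval $[a,b]$ with two properties.

- Every existing piece has $d\ge b$.
- Every piece with $v\in B$ and $d\ge a$ is at most $g_1$ at all points returned so far.

Initially $g_1=0$, $B=B_0$ and $[a,b]=[r_0/6,\rho r_0/6]$. Consider a query to $g_1$ at $z$, with any $\gamma\ge0$. Let $B$ have center $o$ and radius $\nu$, and put $m=\sqrt{ab}$.

*Case 1: $\|z\|\le m$.* Then $g_1(z)=0$. Return $z$ with subgradient zero and replace $a$ by $m$. Both properties persist.

*Case 2: $\|z\|>m$.* Choose a unit vector $e\perp o$ with $\langle e,z\rangle\le0$. Let $B'$ be the disc with center $o'=o+3\nu e/4$ and radius $\nu/4$. Add all pieces with $v\in B'$ and offset $b'=\nu^2m/24$. We check below that $b'\ge a$, so earlier answers remain valid. Return the proximal point $y$ of the new function.

We claim that $\|y\|\ge\nu m/3$. This is clear if $\|y\|\ge b$. Otherwise the old pieces are negative near $y$, so $z-y$ lies in the cone generated by $B'$. Every $v\in B'$ has $\langle e,v\rangle\ge\nu/2\ge\nu\|v\|/2$. Hence

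$$\|y\|\ge\langle e,z-y\rangle\ge\tfrac\nu2\big(\|z\|-\|y\|\big),$$

which proves the claim.

Replace $b$ by $b'$, and $B$ by the disc with center $o'$ and radius $\nu/8$. For $v$ in this disc, the claim gives

$$\langle v,y\rangle\le\langle o',y\rangle+\tfrac\nu8\|y\|\le\langle o',y\rangle+\tfrac\nu4\|y\|-b'\le g_1(y).$$

So both properties persist again.

*The interval stays long.* During the $k$ queries, $24/\nu^2\le K:=96\cdot64^k$. Each query replaces $\ln(b/a)$ by at least $\frac12\ln(b/a)-\ln K$. Therefore, at all times,

$$\ln(b/a)\ge2^{-k}\ln\rho-2\ln K\ge\ln12.$$

*The final piece.* Set $d=a$ if $\|\hat x\|\ge6a$, and $d=12a$ otherwise. Add one piece with slope in $B$ and offset $d$. All offsets are now at least $d$, so $F^*\le F(d,0)=-d/8$.

Using this last piece when $x_1\ge0$, and $g_1\ge0$ when $x_1<0$, we get

$$2F(x)\ge\tfrac3{16}\|x\|-d.$$

Thus $F>0$ wherever $\|x\|\ge6d$. In particular, minimizers exist and have norm at most $R:=6d\in[r_0,\rho r_0]$.

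If $d=a$, then $F(\hat x)>0$. If $d=12a$, then $F(\hat x)\ge-\|\hat x\|/8\ge-d/16$. In both cases the error is at least $d/16=R/96$. ∎

## Conclusions

The optimal leading term $MR/k$ for multi-term splitting is attainable without knowing the distance to a solution or the target accuracy. When $f=0$, not knowing the distance costs asymptotically at most a factor two in the worst-case error.

Three questions remain open. The necessary delay lies between the orders $\kappa$ and $\kappa^2$. We do not know whether the factor $\kappa^2$ in the term $LR^2/k^2$ is needed. We also do not know whether the factor two can be reduced. Our results concern oracle complexity: the constant implied by (6) is large, and we have not tested the method numerically.
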